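\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{\LARGE\bf Optimal finite-sample guarantees for data-driven operator splitting methods via sub-Gaussian moment inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Splitting methods for monotone inclusions are often run with one operator replaced by an average over a fixed dataset. We determine, up to universal constants, the best dimension-free a priori certificate for the output of the resulting Davis--Yin algorithm. For $N$ samples, $K$ iterations with a fixed step-size, and confidence $1-\delta$, the worst-case statistical excess has order $\min\{1,(K/N+1/\sqrt N)\sqrt{\log(1/\delta)}\}$. The certificate of Martin, Fabiani, and Belgioioso has order $K\sqrt{\log(1/\delta)/N}$ under the same assumptions. Our bound also improves on the optimal inequalities for uniformly stable algorithms, which multiply $K/N$ by $\log(1/\delta)$ instead of its square root. The matching lower bound holds for all sample sizes, iteration counts, and admissible step-sizes. We further treat the linearly convergent case, and we evaluate a variant with explicit constants on a portfolio optimization problem.
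\end{abstract}

\section{Introduction}
Many problems in optimization, control, and game theory ask for a zero of a sum of monotone operators~\cite{BC}. Splitting methods compute such a zero by handling the summands one at a time. The Davis--Yin (DY) method~\cite{DY} does this for three operators, and it contains the forward-backward and Douglas--Rachford methods.

When one operator is an expectation under an unknown distribution, it is commonly replaced by a sample average approximation (SAA)~\cite{SDR}. One must then certify that a point with a small empirical residual also has a small true residual. Fabiani and Franci~\cite{FF} studied this question for forward-backward splitting. Martin, Fabiani, and Belgioioso~\cite{MFB} used a Doob martingale to obtain an asymptotically consistent a priori certificate for DY splitting. After $K$ iterations on $N$ samples, its statistical excess at confidence $1-\delta$ has order $K\sqrt{\log(1/\delta)/N}$.

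That analysis rests on the sensitivity of the output to a single sample, as in the theory of uniform stability~\cite{BE,HRS}. Nearly optimal tail bounds in this theory were found in~\cite{FV,BKZ} and extended to gradients in~\cite{FL,Zhu}. Nguyen-Cung and Nguyen recently removed the remaining factor $\log N$, for scalar losses~\cite{NN1} and in Hilbert spaces~\cite{NN2}. Applied to DY splitting, their result gives an excess of order $(K/N)\log(1/\delta)+\sqrt{\log(1/\delta)/N}$. Uniform stability alone cannot give more, since some uniformly stable algorithms attain the linear dependence on $\log(1/\delta)$~\cite{Dew,NN2}.

In this paper, we show that the SAA error of DY splitting has a sub-Gaussian tail, so that its excess has order at most
\[
\Big(\frac KN+\frac1{\sqrt N}\Big)\sqrt{\log(1/\delta)}\,.
\]
We first use cocoercivity to approximate the output by Lipschitz functions of a sum of independent vectors. We then prove a sub-Gaussian generalization inequality for such functions through a Gaussian change of variables. Next, we construct instances that attain the resulting bound in all parameters at once. Last, we treat the linearly convergent case and give a version with explicit constants.

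\smallskip
\emph{Notation:} We write $J_{\gamma A}=(I+\gamma A)^{-1}$ for the resolvent and $\operatorname N_{\mathcal Y}$ for the normal cone of $\mathcal Y$. A map $F$ is $\theta$-cocoercive if $\langle Fx-Fy,x-y\rangle\ge\theta\|Fx-Fy\|^2$ for all $x,y$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|X\|_{L^r}=(\E\|X\|^r)^{1/r}$. For a measure $\mu$, we set $\mu f=\int f\,d\mu$. For a probability measure, $\Var_\mu f=\mu\|f-\mu f\|^2$. We write $a\lesssim b$ if $a\le cb$ for a universal constant $c$.

\section{Problem formulation}
We work in the setting of~\cite{MFB}. The task is to find $x\in\R^n$ with
\begin{equation}\label{eq:incl}
0\in A(x)+B(x)+C(x),
\end{equation}
where $A$ and $B$ are maximally monotone and a solution exists. The operator $C$ is known only through a measurable oracle $O:\R^n\times\Xi\to\R^n$ and a dataset $\D=(\xi^1,\dots,\xi^N)\sim\mathbb P^N$. The following assumptions hold throughout.

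\begin{assumption}\label{a1}
$\mathbb P\,O(x,\cdot)=C(x)$ for every $x$.
\end{assumption}
\begin{assumption}\label{a2}
$\|O(x,\xi)-O(x,\xi')\|\le\varsigma$ for all $x,\xi,\xi'$, where $\varsigma>0$.
\end{assumption}
\begin{assumption}\label{a3}
Each $O(\cdot,\xi)$ is $\theta$-cocoercive.
\end{assumption}

Fix $\gamma\in(0,2\theta)$, $K\ge1$, and $z_0\in\R^n$. For a finitely supported probability measure $\mu$ on $\Xi$ and inputs $e=(e_0,\dots,e_{K-1})$, let $x_t[\mu,e]$ denote the $x$-iterates of
\begin{equation}\label{eq:DY}
x_t=J_{\gamma B}(z_t),\qquad
y_t=J_{\gamma A}\big(2x_t-z_t-\gamma(\mu O(x_t,\cdot)+e_t)\big),\qquad
z_{t+1}=z_t+y_t-x_t .
\end{equation}
The data-driven DY method takes $e=0$ and $\mu=\mu_\D$, the empirical measure of $\D$. We denote its iterates by $\hat x_t$ and $\hat z_t$. The empirical residual $\hat\rho_\D(z)$ is the length of one step of this method from $z$. The true residual $\rho_{\rm DY}(z)$ is the length of the step that uses $C$ in place of $\widehat C_\D(x)=\mu_\D O(x,\cdot)$. Since $J_{\gamma A}$ is nonexpansive, we have, as in~\cite[Proposition~1]{MFB},
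\begin{equation}\label{eq:res}
\rho_{\rm DY}(\hat z_K)\le\hat\rho_\D(\hat z_K)+\gamma\|\Delta_\D(\hat x_K)\|,
\qquad \Delta_\D=\widehat C_\D-C .
\end{equation}

Let $\beta=\gamma K/(\theta N)$. The main result of~\cite{MFB}, its Theorem~2, gives
\begin{equation}\label{eq:old}
\|\Delta_\D(\hat x_K)\|\le2\varsigma\beta+\varsigma(1+2N\beta)\sqrt{2\log(2/\delta)/N}
\end{equation}
with probability at least $1-\delta$. Moreover, $O(\hat x_K,\xi)-C(\hat x_K)$ is bounded by $\varsigma$ and changes by at most $2\varsigma\beta$ when one sample is replaced. Hence~\cite{NN2} gives, with the same probability,
\begin{equation}\label{eq:stab}
\|\Delta_\D(\hat x_K)\|\lesssim\varsigma\beta\log(2/\delta)+\varsigma\sqrt{\log(2/\delta)/N}.
\end{equation}
We ask for the smallest radius that is valid for all instances in all dimensions. We will show that its order is
\[
\varphi^\star(N,K,\delta)=\varsigma\min\Big\{1,\Big(\beta+\frac1{\sqrt N}\Big)\sqrt{\log(2/\delta)}\Big\}.
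\]

\section{Main results}
Replace each operator $F\in\{A,B,C,O(\cdot,\xi)\}$ by $F(\theta\varsigma\,\cdot)/\varsigma$, the step-size by $\gamma/\theta$, and $z_0$ by $z_0/(\theta\varsigma)$. This divides the iterates by $\theta\varsigma$, divides the SAA error by $\varsigma$, and preserves $\beta$. We therefore take $\theta=\varsigma=1$ in Propositions~\ref{p:pert} and~\ref{p:sur} and in all proofs. Then $\gamma<2$, the maps $O(\cdot,\xi)$ and $C$ are $1$-Lipschitz, $\|O(x,\xi)-C(x)\|\le1$, and $\Var_\mu O(x,\cdot)\le1/2$ for every $\mu$.

Our first result compares two runs of~\eqref{eq:DY}. Besides the usual bound on their distance, it controls the variance of the difference between their oracle values.

\begin{proposition}\label{p:pert}
Let $x_t=x_t[\mu,e]$ and $x_t'=x_t[\mu',e']$. Set $r_t=\|(\mu-\mu')O(x_t',\cdot)+e_t-e_t'\|$ and $R=\gamma\sum_{t<K}r_t$. Then
\begin{equation}\label{eq:pert}
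\max_{t\le K}\|x_t-x_t'\|\le R,\qquad
\gamma\sum_{t<K}\Var_\mu\big(O(x_t,\cdot)-O(x_t',\cdot)\big)\le R^2 .
\end{equation}
\end{proposition}
\begin{proof}
Apply the step with data $(\mu,e_t)$ to both $z_t$ and $z_t'$. Let $\tilde z,\tilde x,\tilde y,\tilde c$ be the differences between the two values of $z$, $x$, $y$, and $\mu O(x,\cdot)$, and let $q=\tilde y-\tilde x$. Monotonicity of $B$ and $A$ gives $\langle\tilde z-\tilde x,\tilde x\rangle\ge0$ and $\langle2\tilde x-\tilde z-\gamma\tilde c-\tilde y,\tilde y\rangle\ge0$. Their sum reads $\langle\tilde z,q\rangle\le-\|q\|^2-\gamma\langle\tilde c,q+\tilde x\rangle$.

Let $V_t$ be the $t$-th variance in~\eqref{eq:pert}. Assumption~\ref{a3} gives $\langle\tilde c,\tilde x\rangle\ge\|\tilde c\|^2+V_t$, so
\[
\|\tilde z+q\|^2\le\|\tilde z\|^2+\gamma^2\|\tilde c\|^2-2\gamma\langle\tilde c,\tilde x\rangle\le\|\tilde z\|^2-2\gamma V_t .
\]
Using $(\mu',e_t')$ in the step from $z_t'$ moves its result by at most $\gamma r_t$. Thus $d_t=\|z_t-z_t'\|$ satisfies $d_{t+1}\le(d_t^2-2\gamma V_t)^{1/2}+\gamma r_t$. With $R_t=\gamma\sum_{j<t}r_j$, this yields $d_t\le R_t$ and then
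\[
d_{t+1}^2\le d_t^2-2\gamma V_t+R_{t+1}^2-R_t^2 .
\]
Nonexpansiveness of $J_{\gamma B}$ gives the first claim, and summation over $t$ gives the second.
\end{proof}

We next build approximations of $\hat x_K$ that depend on part of the data only through a sum. We use a pilot trajectory as a control variate, an idea borrowed from variance-reduced gradient methods~\cite{JZ}.

Let $\pi$ be a uniform permutation independent of $\D$, and set $\eta^i=\xi^{\pi(i)}$. Unconditionally, the $\eta^i$ are independent with law $\mathbb P$. We write $\E_\pi$ for the average over $\pi$ with $\D$ fixed. Let $N_1=\lfloor N/2\rfloor$, $N_0=N-N_1$, and $1\le m\le N_1/2$. Let $\nu_0$, $\nu_1$, and $\nu_{1,m}$ be the empirical measures of the $\eta^i$ with $i\le N_0$, with $i>N_0$, and with $N_0<i\le N-m$, respectively. Define
\begin{gather*}
\bar x_t=x_t[\nu_0,0],\qquad h(\xi)=K^{-1/2}\big(O(\bar x_t,\xi)\big)_{t<K}\in\R^{nK},\\
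\mu_m=\frac{N_0\nu_0+N_1\nu_{1,m}}N,\qquad
e^m_t=(\mu_\D-\mu_m)O(\bar x_t,\cdot),\qquad X_m=x_K[\mu_m,e^m].
\end{gather*}
The range of $h$ has diameter at most $1$, and $X_m$ is symmetric in the last $m$ samples. We will also use the variance formula for sampling without replacement. If $\nu$ is the empirical measure of $l$ points and $\nu'$ is that of a uniform $k$-subset, then
\begin{equation}\label{eq:wor}
\E\|(\nu'-\nu)f\|^2=\frac{l-k}{k(l-1)}\Var_\nu f .
\end{equation}

\begin{proposition}\label{p:sur}
Let $N\ge4$ and $\beta\le1$.
\begin{enumerate}
\item[(i)] For $k\le m$ and fixed $\eta^1,\dots,\eta^{N-k}$, the point $X_m$ is the value at $S_k=\sum_{i>N-k}h(\eta^i)$ of a $\beta$-Lipschitz map on $\R^{nK}$.
\item[(ii)] For every $\D$, we have $\E_\pi\|X_m-\hat x_K\|^2\lesssim m\beta^3$.
\end{enumerate}
\end{proposition}
\begin{proof}
In (i), the measure $\mu_m$ and the map $h$ are fixed, and $e^m$ equals $\sqrt K S_k/N$ plus a fixed vector. By~\eqref{eq:pert}, the map $e\mapsto x_K[\mu_m,e]$ is $\gamma\sqrt K$-Lipschitz. This proves (i).

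For (ii), let $w_t=O(\hat x_t,\cdot)-O(\bar x_t,\cdot)$ and $w=K^{-1/2}(w_t)_{t<K}$. Apply Proposition~\ref{p:pert} with $(\mu,e)=(\nu_0,0)$ and $(\mu',e')=(\mu_\D,0)$. Since $\hat x_t$ does not depend on $\pi$, formula~\eqref{eq:wor} gives $\E_\pi r_t^2\le1/N$. Hence $\E_\pi R^2\le(\gamma K)^2/N$ and $\E_\pi\Var_{\nu_0}w\le\beta$. By symmetry,
\[
\E_\pi\|w(\eta^1)-w(\eta^2)\|^2=\frac{2N_0}{N_0-1}\,\E_\pi\Var_{\nu_0}w\le4\beta .
\]

We transfer this bound to $\nu_1$ by an exchange argument as in~\cite{BE}. Let $w'$ be the map $w$ computed after exchanging positions $1,2$ with positions $N-1,N$. By~\eqref{eq:pert}, the exchange moves each $\bar x_t$ by at most $2\gamma K/N_0\le4\beta$, so $\|w-w'\|\le4\beta$ pointwise. Also, $w'(\eta^{N-1})-w'(\eta^N)$ has the same law over $\pi$ as $w(\eta^1)-w(\eta^2)$. Therefore
\[
\E_\pi\Var_{\nu_1}w\le\tfrac12\E_\pi\|w(\eta^{N-1})-w(\eta^N)\|^2\le4\beta+64\beta^2\le68\beta .
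\]

Finally, apply Proposition~\ref{p:pert} with $(\mu,e)=(\mu_m,e^m)$ and $(\mu',e')=(\mu_\D,0)$. Now $r_t=\frac{N_1}N\|(\nu_{1,m}-\nu_1)w_t\|$. Given $\pi(1),\dots,\pi(N_0)$, both $w_t$ and $\nu_1$ are fixed. Thus~\eqref{eq:wor} gives $\E_\pi r_t^2\le4mN^{-2}\,\E_\pi\Var_{\nu_1}w_t$, and
\[
\E_\pi R^2\le\gamma^2K\sum_{t<K}\E_\pi r_t^2\le4m\beta^2\,\E_\pi\Var_{\nu_1}w\le272\,m\beta^3 .\qedhere
\]
\end{proof}

\subsection{Moment inequalities via a Gaussian change of variables}
In this subsection, we bound the generalization error of Lipschitz functions of a sum. Let $y$ be standard Gaussian in $\R^m$. If $y\mapsto y+a(y)$ is a bi-Lipschitz bijection, the change of variables formula gives
\begin{equation}\label{eq:cov}
\E\Big[|\det(I+Da)|\,e^{-\langle y,a\rangle-\|a\|^2/2}\Big]=1 .
\end{equation}
This is the finite-dimensional case of Ramer's formula~\cite{Ram}. We first deduce a variant of Meyer's divergence inequality (see~\cite{CCLZ} for a sharp form of the latter). The variant involves only the eigenvalues of the derivative, which is essential below.

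\begin{lemma}\label{l:gauss}
Let $u:\R^m\to\R^m$ be bounded and Lipschitz, and let $\lambda_1,\dots,\lambda_m$ be the complex eigenvalues of $Du(y)$. Set $\Lambda=(\sum_j|\lambda_j|^2)^{1/2}$ and $X=\langle y,u\rangle-\tr Du$. For every even $p\ge2$,
\[
\|X\|_{L^p}\lesssim p\|\Lambda\|_{L^p}+\sqrt p\,\|u\|_{L^p}.
\]
\end{lemma}
\begin{proof}
For small real $t$, identity~\eqref{eq:cov} applies to $a=-tu$, and the determinant is positive. The integrand is the product of the two entire functions
\[
e^{tX-t^2\|u\|^2/2}=\sum_{k\ge0}P_k\frac{t^k}{k!},\qquad
\prod_i(1-t\lambda_i)e^{t\lambda_i}=\sum_{j\ge0}c_jt^j .
\]
For complex $|t|\le1$, this product is bounded by $e^{b(1+\|y\|)}$ for some finite $b$. We may therefore differentiate $p$ times at $t=0$ under the expectation, and we obtain
\[
\E W=0,\qquad W=\sum_{j=0}^p\frac{p!}{(p-j)!}\,c_jP_{p-j}.
\]
We have $|(1-z)e^z|^2=(1-2\Re z+|z|^2)e^{2\Re z}\le e^{|z|^2}$. Cauchy's estimate on the circle $|t|=1/\Lambda$ then gives $|c_j|\le(2\Lambda)^j$ for $j\ge1$, which is also true if $\Lambda=0$. Moreover, $c_0=P_0=1$, $P_1=X$, and $P_{k+1}=XP_k-k\|u\|^2P_{k-1}$.

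Set $V=12p\Lambda+2\sqrt p\|u\|$, and suppose first that $|X|>V$. For $k<p$ we have $k\|u\|^2\le X^2/4$, so induction gives $P_{k+1}/(XP_k)\ge1/2$. Since $p$ is even, it follows that $P_p\ge(X/2)^p$ and $|P_{p-j}|\le(2/|X|)^jP_p$. Thus
\[
W\ge P_p\Big(1-\sum_{j\ge1}3^{-j}\Big)\ge\tfrac12(X/2)^p .
\]
If instead $|X|\le V$, induction gives $|P_k|\le(2V)^k$ for $k\le p$, so $|W|\le2(2V)^p$. Now $\E W=0$ implies $\E[X^p\mathbf 1_{|X|>V}]\le4^{p+1}\E V^p$. Hence $\E X^p\le(1+4^{p+1})\E V^p$.
\end{proof}

The next lemma is the main probabilistic step.

\begin{lemma}\label{l:main}
Let $\xi^1,\dots,\xi^m$ be independent with law $\mathbb P$. Let the range of $h:\Xi\to\R^q$ have diameter at most $1$, and set $S=\sum_ih(\xi^i)$. Let $f:\R^q\times\Xi\to\R^n$ be $L$-Lipschitz in its first argument, with $\|f(w,\xi)-f(w,\xi')\|\le M$ for all $w,\xi,\xi'$. Then, for every $r\ge1$,
\[
\Big\|\frac1m\sum_{i=1}^mf(S,\xi^i)-\mathbb Pf(S,\cdot)\Big\|_{L^r}\lesssim\sqrt r\Big(L+\frac M{\sqrt m}\Big).
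\]
\end{lemma}
\begin{proof}
\emph{Step 1: symmetrization.} We use the standard two-copy argument, see, e.g.,~\cite{NN1}. Draw independent samples $\xi^i_+,\xi^i_-\sim\mathbb P$ and uniform signs $\sigma_i$, and realize $\xi^i$ as $\xi^i_{\sigma_i}$. The $\xi^i_{-\sigma_i}$ form an independent copy of the sample. By Jensen's inequality, the left-hand side is at most $\|Z\|_{L^r}/m$, where $Z=\sum_i\sigma_i(f(S,\xi_+^i)-f(S,\xi_-^i))$.

Fix the pairs $\xi^i_\pm$. Then $S=S_0+H\sigma$ for a fixed vector $S_0$ and a matrix $H$ whose columns have norm at most $1$. Hence $Z=\sum_i\sigma_ib_i(H\sigma)$, where each $b_i$ is $2L$-Lipschitz and bounded by $M$. After renaming $2L$ as $L$, it suffices to prove
\begin{equation}\label{eq:cube}
\|Z\|_{L^r}\lesssim\sqrt p\,(mL+\sqrt mM),
\end{equation}
where $p$ is the least even integer with $p\ge3r$. Since $\|Z\|\le mM$, we may assume $\kappa:=p/m\le1$. By mollification, we may assume that the $b_i$ are smooth. We will twice use the implication
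\begin{equation}\label{eq:mom}
Y\ge0,\quad\E e^Y\le e^p\quad\Longrightarrow\quad\|Y\|_{L^p}\le p,
\end{equation}
which follows from $Y^p\le(p/e)^pe^Y$.

\emph{Step 2: from signs to Gaussians.} Let $g$ be standard Gaussian in $\R^m$, let $\sigma=\operatorname{sign}(g)$, and let $s$ be the projection of $g/\kappa$ onto $\mathcal Q=[-1,1]^m$. Set $\omega=\E|s_1|\ge\E\min\{|g_1|,1\}\ge1/2$. Let $\mathsf B(s)$ be the matrix with columns $b_i(Hs/\omega)$. Its Frobenius norm is at most $\sqrt mM$, and $\E[\mathsf B(\omega\sigma)g\mid\sigma]=\sqrt{2/\pi}\,Z$.

Given $\sigma$, the coordinates of $s-\omega\sigma$ are independent and centered, with variance at most $\Pr(|g_1|<\kappa)\le\kappa$. By Cauchy--Schwarz,
\[
\E\big[\|(\mathsf B(s)-\mathsf B(\omega\sigma))g\|\bigm|\sigma\big]
\le2L\,\E\Big[\|H(s-\omega\sigma)\|\sum_i|g_i|\Bigm|\sigma\Big]\le2mL\sqrt p .
\]
It is therefore enough to prove~\eqref{eq:cube} with $\mathsf B(s)g$ in place of $Z$.

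\emph{Step 3: a change of measure.} Set $G=H^\top H$, $U=I+\kappa G$, and $\Pi=I-U^{-1}$. Then $0\preceq\Pi\preceq I$, $\tr\Pi\le p$, and $\det U\le e^p$. Define
\[
v=g+\kappa Gs,\qquad y=U^{-1}v=(I-\Pi)g+\Pi s,\qquad F=\mathsf B(s)U^{-1}y .
\]
Both $w=g$ and $w=s$ satisfy $\E e^{\langle a,w\rangle}\le e^{\|a\|^2/2}$ for all $a$. Integrating over $a\sim\mathcal N(0,\Pi/2)$ gives
\begin{equation}\label{eq:quad}
\E e^{w^\top\Pi w/4}\le\det(I-\Pi/2)^{-1/2}\le e^{p/2}.
\end{equation}
By~\eqref{eq:mom}, $\|\Pi w\|_{L^r}\le2\sqrt p$. Since $g-U^{-1}y=(2I-\Pi)\Pi g-(I-\Pi)\Pi s$, we get $\|\mathsf B(s)g-F\|_{L^r}\le6\sqrt{pm}\,M$. It remains to bound $F$.

The definition of $s$ is equivalent to $g\in\kappa s+\operatorname N_{\mathcal Q}(s)$, and hence to
\[
s=\mathsf s(v),\qquad\mathsf s=\big(\kappa(I+G)+\operatorname N_{\mathcal Q}\big)^{-1}.
\]
The map $\mathsf s$ is everywhere defined, monotone, and Lipschitz. Thus $g\mapsto v$ is a bi-Lipschitz bijection with inverse $v\mapsto v-\kappa G\mathsf s(v)$.

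Let $\I=\{i:|g_i|<\kappa\}$. Let $H_\I$ collect the columns of $H$ indexed by $\I$, and set $G_\I=H_\I^\top H_\I$. Outside a null set, $\I$ and the $s_i$ with $i\notin\I$ are locally constant, while $v_i=\kappa((I+G)s)_i$ for $i\in\I$. Hence $D\mathsf s$ equals $\kappa^{-1}(I+G_\I)^{-1}$ on the block $\I\times\I$ and vanishes elsewhere. Also, $\det(\partial v/\partial g)=\det(I+G_\I)\ge1$.

Let $\mathbb Q$ be the law of $g$ under which $y$ is standard Gaussian. Convexity in an eigenbasis of $\Pi$ gives $\|y\|^2\le\|g\|^2+s^\top\Pi s$. The density of $\mathbb Q$ with respect to the original law of $g$ therefore satisfies
\[
\chi=\frac{\det(I+G_\I)}{\det U}\,e^{(\|g\|^2-\|y\|^2)/2}\ge e^{-p-s^\top\Pi s/2}.
\]
By~\eqref{eq:quad}, $\E\chi^{-1/2}\le e^p$. H\"older's inequality gives $\E\|F\|^{p/3}\le(\E_{\mathbb Q}\|F\|^p)^{1/3}(\E\chi^{-1/2})^{2/3}$, so
\begin{equation}\label{eq:tilt}
\|F\|_{L^r}\le e^2\|F\|_{L^p(\mathbb Q)}.
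\end{equation}
From now on, we work under $\mathbb Q$.

\emph{Step 4: the set $\I$ is small.} Let $a(y)=\kappa U^{-1}\mathsf s(Uy)$, so that $\|a\|\le\kappa\sqrt m$. The map $y\mapsto y+a(y)$ is linearly conjugate to $I+\kappa\mathsf s$, which is strongly monotone and Lipschitz. It is therefore a bi-Lipschitz bijection. Its Jacobian satisfies
\[
\det\big(I+(I+G_\I)^{-1}\big)\ge2^{\tr(I+G_\I)^{-1}}\ge2^{|\I|/2}.
\]
Here we used $1+x\ge2^x$ on $[0,1]$, and then Jensen's inequality with $\tr G_\I\le|\I|$. Identity~\eqref{eq:cov}, Cauchy--Schwarz, and the Gaussian concentration bound $\E e^{\lambda\|y\|}\le e^{\lambda\sqrt m+\lambda^2/2}$ for $\lambda\ge0$ give
\[
\E\,2^{|\I|/4}\le\big(\E e^{\kappa\sqrt m\|y\|+\kappa^2m/2}\big)^{1/2}\le e^p .
\]
By~\eqref{eq:mom}, $\|\,|\I|\,\|_{L^p}\le6p$.

\emph{Step 5: application of Lemma~\ref{l:gauss}.} Let $\zeta$ be an independent standard Gaussian vector in $\R^n$, and set $u(y)=U^{-1}\mathsf B(\mathsf s(Uy))^\top\zeta$. Then $\langle y,u\rangle=\langle\zeta,F\rangle$. The matrix $Du$ is similar to the derivative of $v\mapsto\mathsf B(\mathsf s(v))^\top\zeta$, whose columns outside $\I$ vanish. Its nonzero eigenvalues are thus those of the $\I\times\I$ matrix with rows $\zeta^\top T_i$, $i\in\I$, where
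\[
T_i=(\omega\kappa)^{-1}Db_i\,H_\I(I+G_\I)^{-1}.
\]
The singular values of $H_\I(I+G_\I)^{-1}$ have the form $x/(1+x^2)\le1/2$. Hence $\|T_i\|\le L/\kappa$.

Fix $y$ and let $k=|\I|$. Schur's inequality gives $\Lambda^2\le\sum_{i\in\I}\|T_i^\top\zeta\|^2$. Each $T_i$ has rank at most $k$, and a standard Gaussian vector in $\R^k$ has $L^p$ norm at most $\sqrt{k+p}$. Moreover, $\tr Du$ is a linear form in $\zeta$ of norm at most $kL/\kappa$. Taking norms over $\zeta$ alone, we obtain
\[
\|\Lambda\|_{L^p}\le(k+p)L/\kappa,\qquad
\|\tr Du\|_{L^p}\le\sqrt p\,kL/\kappa,\qquad
\|u\|_{L^p}\le\sqrt{pm}\,M .
\]
By Step~4, the same norms over $(y,\zeta)$ are at most $7mL$, $6\sqrt p\,mL$, and $\sqrt{pm}\,M$. Apply Lemma~\ref{l:gauss} for each fixed $\zeta$, and then take the $L^p$ norm over $\zeta$. This gives
\[
\sqrt p\,\|F\|_{L^p(\mathbb Q)}\lesssim\|\langle\zeta,F\rangle\|_{L^p}\lesssim p\,(mL+\sqrt mM).
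\]
Together with~\eqref{eq:tilt}, this proves~\eqref{eq:cube}.
\end{proof}

\subsection{A priori certificates with sub-Gaussian tails}
We now combine Lemma~\ref{l:main} with Proposition~\ref{p:sur}. Thanks to the third power of $\beta$ in that proposition, two approximations of $\hat x_K$ suffice. This avoids the logarithmic loss of a dyadic decomposition.

\begin{theorem}\label{t:up}
For all $N,K\ge1$, $\gamma\in(0,2\theta)$, and $r\ge1$,
\[
\|\Delta_\D(\hat x_K)\|_{L^r}\lesssim\varsigma\sqrt r\Big(\frac{\gamma K}{\theta N}+\frac1{\sqrt N}\Big).
\]
Consequently, there is a universal constant $c_+$ such that, for each $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\frac{\rho_{\rm DY}(\hat z_K)-\hat\rho_\D(\hat z_K)}\gamma\le\|\Delta_\D(\hat x_K)\|\le c_+\varphi^\star(N,K,\delta).
\]
\end{theorem}
\begin{proof}
Since $\|\Delta_\D\|\le1$, we may assume $N\ge4$ and $\beta\le1$. It also suffices to treat $r\ge4$. Set $m=\min\{\lfloor N/4\rfloor,\lceil\beta^{-2}\rceil\}$ and $k=\lceil\beta m\rceil$. Then
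\[
k\le m\le N_1/2,\qquad k\beta\le3,\qquad m^{-1/2}\lesssim\beta+N^{-1/2}.
\]
Let $\Delta_j(x)=j^{-1}\sum_{i>N-j}O(x,\eta^i)-C(x)$, which is $2$-Lipschitz. We have $\Delta_\D(\hat x_K)=\E_\pi\Delta_k(\hat x_K)$. Since $X_m$ is symmetric in the last $m$ samples, we also have $\E_\pi\Delta_k(X_m)=\E_\pi\Delta_m(X_m)$. Hence
\[
\Delta_\D(\hat x_K)=\E_\pi[\Delta_k(\hat x_K)-\Delta_k(X_k)]+\E_\pi[\Delta_k(X_k)-\Delta_k(X_m)]+\E_\pi\Delta_m(X_m).
\]
By Proposition~\ref{p:sur}(ii), the first term has norm $\lesssim\sqrt{k\beta^3}\lesssim\beta$ for every $\D$.

For the third term, condition on $\eta^1,\dots,\eta^{N-m}$. By Proposition~\ref{p:sur}(i), Lemma~\ref{l:main} applies to $f(S_m,\xi)=O(X_m,\xi)$ with $L=\beta$ and $M=1$. By Jensen's inequality, this term has $L^r$ norm $\lesssim\sqrt r(\beta+m^{-1/2})$.

For the second term, let $\Theta=\|X_k-X_m\|/(\beta\sqrt k)$. Proposition~\ref{p:sur}(ii) gives $\E_\pi\Theta^2\lesssim m\beta/k\le1$ for every $\D$. Let $E_j$ be the event that $j$ is the least nonnegative integer with $\Theta\le2^j$. Then $\Pr_\pi(E_j)\lesssim4^{-j}$.

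Given $\eta^1,\dots,\eta^{N-k}$, both $X_k$ and $X_m$ are $\beta$-Lipschitz functions of $S_k$. Let $f_j(S_k,\xi)$ be the projection of $O(X_k,\xi)-O(X_m,\xi)$ onto the centered ball of radius $2^j\beta\sqrt k$, and set
\[
Y_j=\frac1k\sum_{i>N-k}f_j(S_k,\eta^i)-\mathbb Pf_j(S_k,\cdot).
\]
Lemma~\ref{l:main}, with $L=2\beta$ and $M=2^{j+1}\beta\sqrt k$, gives $\|Y_j\|_{L^r}\lesssim2^j\beta\sqrt r$. On $E_j$ the projection is inactive for every $\xi$, so $\Delta_k(X_k)-\Delta_k(X_m)=Y_j$. By H\"older's inequality and $r\ge4$, the second term has norm at most
\[
\sum_{j\ge0}\Pr\nolimits_\pi(E_j)^{3/4}\big(\E_\pi\|Y_j\|^r\big)^{1/r}.
\]
Its $L^r$ norm is therefore $\lesssim\sum_j2^{-3j/2}\,2^j\beta\sqrt r\lesssim\beta\sqrt r$. This proves the moment bound. The last claim follows from Markov's inequality with $r=\log(e/\delta)$, the bound $\|\Delta_\D\|\le1$, and~\eqref{eq:res}.
\end{proof}

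For fixed $\gamma$ and $\delta$, the excess in Theorem~\ref{t:up} vanishes whenever $K=o(N)$, whereas~\eqref{eq:old} requires $K=o(\sqrt N)$. The gain over~\eqref{eq:stab} is in the confidence. When $\beta\ge N^{-1/2}$, that bound allows an error $\epsilon\varsigma$ with probability of order $\exp(-c\epsilon/\beta)$. Theorem~\ref{t:up} reduces this to $\exp(-c\epsilon^2/\beta^2)$.

\subsection{Matching lower bounds}
We now show that the order of Theorem~\ref{t:up} cannot be improved. Let $d=2N^2$, let $\mathbb P$ be uniform on the $2d$ signed coordinate vectors of $\R^d$, and set $S=\sum_{i=1}^N\xi^i$.

We first build a Lipschitz map that correlates with $S$ on a rare event. Using a rare, isolated feature for this purpose is an idea of~\cite{Dew}. We isolate the feature by the random partition method of~\cite{CKR}.

\begin{lemma}\label{l:low}
For every $\beta>0$ and $\delta\in(0,1/11]$, there is a map $f:\R^d\to[-\frac14,\frac14]^d$ with $1$-Lipschitz coordinates such that, with probability greater than $\delta$,
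\[
\frac1N\langle S,f(\beta S/8)\rangle\gtrsim\min\big\{1,(\beta+N^{-1/2})\sqrt{\log(2/\delta)}\big\}.
\]
\end{lemma}
\begin{proof}
Suppose first that $\beta\le N^{-1/2}$, and take $f\equiv\frac14\mathbf 1$. Then $\langle S,\mathbf 1\rangle$ is a sum of $N$ independent signs. Split them into $j=\min\{N,\lfloor\log_{11}(1/\delta)\rfloor\}\ge1$ blocks, each of size at least $N/(2j)$. By the Paley--Zygmund inequality and symmetry, a sum of $l$ signs is at least $\sqrt l/2$ with probability at least $3/32>1/11$. Hence $\langle S,\mathbf 1\rangle\ge\sqrt{Nj/8}$ with probability greater than $\delta$, as required.

Suppose now that $\beta>N^{-1/2}$, and set $k=\lfloor\log_4(1/(2\delta))\rfloor\ge1$. Order the vectors of $\{\pm1\}^d$ uniformly at random. For $s\in\{0,\pm1\}^d$ with exactly $N$ nonzero entries, let $c(s)$ be the first vector with $\langle c(s),s\rangle\ge N/2-2k$. Call $s$ good if $\langle c(s),s\rangle\ge N/2$.

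Let $Y\sim\operatorname{Bin}(N,\frac12)$ and $l_0=\lceil3N/4\rceil$. For $1\le l\le l_0$, we have $\Pr(Y=l-1)/\Pr(Y=l)=l/(N-l+1)\le3$. Thus $\Pr(Y\ge l-1)\le4\Pr(Y\ge l)$ for all $l\le l_0$. Each such $s$ is therefore good with probability
\[
\frac{\Pr(Y\ge l_0)}{\Pr(Y\ge l_0-k)}\ge4^{-k}\ge2\delta .
\]
The samples occupy distinct coordinates with probability at least $1-N^2/(2d)=3/4$. Hence we can fix an ordering for which $S$ is good with probability at least $3\delta/2$.

If $s,s'$ are good and $c(s)$ strictly precedes $c(s')$, then $\langle c(s),s-s'\rangle>2k$. Since $s-s'$ has integer entries, $\|s-s'\|^2\ge\sum_i|s_i-s_i'|>2k$. Set $a=\min\{1/4,\beta\sqrt{2k}/16\}$, and define $f(\beta s/8)=a\,c(s)$ for good $s$. Each coordinate of $f$ is $1$-Lipschitz on these points. Extend each coordinate to $\R^d$ by McShane's theorem, and clip it to $[-\frac14,\frac14]$. Whenever $S$ is good, $\langle S,f(\beta S/8)\rangle/N\ge a/2$.
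\end{proof}

It remains to realize $f$ with a cocoercive oracle. We let the iteration accumulate $S$ for $K$ steps, while an extra coordinate acts as a clock that activates $f$ at the last iterate.

\begin{theorem}\label{t:low}
There is a universal constant $c_->0$ with the following property. Let $N,K\ge1$, $\theta,\varsigma>0$, $\gamma\in(0,2\theta)$, and $\delta\in(0,1/11]$. There are a solvable instance of~\eqref{eq:incl} in dimension $2N^2+1$, with $A=B=0$ and satisfying Assumptions~\ref{a1}--\ref{a3}, and a point $z_0$ such that, with probability greater than $\delta$,
\[
\|\Delta_\D(\hat x_K)\|\ge\frac{\rho_{\rm DY}(\hat z_K)-\hat\rho_\D(\hat z_K)}\gamma\ge c_-\varphi^\star(N,K,\delta).
\]
\end{theorem}
\begin{proof}
Take $f$ from Lemma~\ref{l:low}. Write $x=(\tau,w)\in\R\times\R^d$, and let $\mathcal L=\{x:\tau\ge\|w\|\}$. For $V\ge K/2+2/\gamma$, define
\[
F_\xi(x)=(-\langle\xi,f(w)\rangle,0),\qquad
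Q_\xi=(2I+F_\xi+\operatorname N_{\mathcal L})^{-1},\qquad
O(x,\xi)=Q_\xi(x)-(V,\xi/4),
\]
and let $C(x)=\mathbb P\,O(x,\cdot)$. The map $F_\xi$ is $1$-Lipschitz, so $I+F_\xi+\operatorname N_{\mathcal L}$ is maximally monotone. Its resolvent $Q_\xi$ is $1$-cocoercive, which gives Assumption~\ref{a3}. If $q=Q_\xi(x)$, then $q=Q_{\xi'}(x+F_{\xi'}(q)-F_\xi(q))$. Hence $\|Q_\xi(x)-Q_{\xi'}(x)\|\le1/2$, which gives Assumption~\ref{a2} with $\varsigma=1$.

Since $\operatorname N_{\mathcal L}(0)=-\mathcal L$, direct substitution shows that
\[
Q_\xi(\tau,w)=
\begin{cases}
0,&\tau\le-\|w\|-1,\\
\frac12\big(\tau+\langle\xi,f(w/2)\rangle,\;w\big),&\tau\ge\|w\|+1.
\end{cases}
\]
In the second region $C(x)=x/2-(V,0)$, so $(2V,0)$ solves~\eqref{eq:incl}.

Start from $z_0=(-(K-\frac12)\gamma V,0)$. The method reads $\hat x_{t+1}=\hat x_t-\gamma\widehat C_\D(\hat x_t)$. By induction, $\hat x_t=z_0+t\gamma(V,S/(4N))$ for $t\le K$, because these points lie in the first region for $t<K$. The point $\hat x_K=(\gamma V/2,\beta S/4)$ lies in the second region. Thus
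\[
C(\hat x_K)=\Big(-\big(1-\tfrac\gamma4\big)V,\ \frac{\beta S}8\Big),\qquad
\Delta_\D(\hat x_K)=\Big(\frac{\langle S,f(\beta S/8)\rangle}{2N},\ -\frac S{4N}\Big).
\]
As $V\to\infty$,
\[
\frac{\rho_{\rm DY}(\hat z_K)-\hat\rho_\D(\hat z_K)}\gamma
=\|C(\hat x_K)\|-\|C(\hat x_K)+\Delta_\D(\hat x_K)\|
\longrightarrow\frac{\langle S,f(\beta S/8)\rangle}{2N}.
\]
The convergence is uniform because there are finitely many datasets. For a large finite $V$, the claim follows from Lemma~\ref{l:low} and~\eqref{eq:res}.
\end{proof}

Theorems~\ref{t:up} and~\ref{t:low} also determine the sample complexity. For $\delta\le1/11$ and $\epsilon<c_-$, the number of samples needed to guarantee $\|\Delta_\D(\hat x_K)\|\le\epsilon\varsigma$ with confidence $1-\delta$, in every dimension, has order
\[
\frac{\log(2/\delta)}{\epsilon^2}+\frac{\gamma K}\theta\,\frac{\sqrt{\log(2/\delta)}}\epsilon .
\]

\subsection{Improved bounds under linear convergence}
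Suppose that $A+B$ is maximally monotone and that $A+B+O(\cdot,\xi)$ is $\bar\mu$-strongly monotone for every $\xi$, with $\bar\mu>0$. This covers the setting of~\cite[Assumption~4]{MFB}. Let $x_\D^\star$ be the unique zero of $A+B+\widehat C_\D$.

\begin{proposition}\label{p:lin}
With probability at least $1-\delta$, simultaneously for all $K$,
\[
\|\Delta_\D(\hat x_K)\|\le\frac2\theta\|\hat x_K-x_\D^\star\|+c_+\varsigma\Big(\frac1{\theta\bar\mu N}+\frac1{\sqrt N}\Big)\sqrt{\log(2/\delta)} .
\]
\end{proposition}
\begin{proof}
Our normalization turns $\bar\mu$ into $\theta\bar\mu$, so we again take $\theta=\varsigma=1$. For $e\in\R^n$, let $x^\star[\mu,e]$ be the unique zero of $x\mapsto(A+B)(x)+\mu O(x,\cdot)+e$. Set $x=x^\star[\mu,e]$, $x'=x^\star[\mu',e']$, and $r=\|(\mu-\mu')O(x',\cdot)+e-e'\|$. Subtract the two inclusions and take the inner product with $x-x'$. Strong monotonicity and cocoercivity, respectively, give
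\[
\bar\mu\|x-x'\|^2\le r\|x-x'\|,\qquad
\Var_\mu\big(O(x,\cdot)-O(x',\cdot)\big)\le r\|x-x'\| .
\]
Thus~\eqref{eq:pert} holds for the family $x_0[\mu,e]=x_1[\mu,e]:=x^\star[\mu,e]$, with $K=1$ and with $1/\bar\mu$ in place of $\gamma$. Proposition~\ref{p:sur} and the bound on $\Delta_\D$ in Theorem~\ref{t:up} use the iteration only through~\eqref{eq:pert}. They therefore bound $\Delta_\D(x^\star_\D)$ with $\beta=1/(\bar\mu N)$. The claim follows since $\Delta_\D$ is $2$-Lipschitz.
\end{proof}

Suppose that $\|\hat x_K-x_\D^\star\|\le d_0\alpha^K$ with $\alpha<1$, as in~\cite{MFB}. Compared with the certificate obtained from~\cite[Proposition~3]{MFB}, Proposition~\ref{p:lin} saves a factor $\sqrt N$ on both the term $d_0\alpha^K$ and the term containing $1/\bar\mu$.

\subsection{Certificates with explicit constants}
We have not evaluated $c_+$. For numerical use, the following variant has small constants, at the price of a factor $\sqrt{\log N}$ on $\beta$. Its proof adapts the dyadic decomposition of~\cite{BKZ} and the hyperbolic cosine method of~\cite{Pin}.

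\begin{proposition}\label{p:exp}
For $N\ge4$, with probability at least $1-\delta$,
\begin{equation}\label{eq:exp}
\|\Delta_\D(\hat x_K)\|\le2\varsigma\beta+4\varsigma\sqrt{\Big(\frac1N+2\beta^2\log_2N\Big)\log\frac2\delta}\,.
\end{equation}
\end{proposition}
\begin{proof}
Let $l=\lfloor\log_2N\rfloor-1$. Set $J_j=\{1,\dots,N-2^j\}$ for $0\le j\le l$, and $J_{-1}=\{1,\dots,N\}$. Let $x^J$ be the output computed from $(\eta^i)_{i\in J}$, and let $a_J=O(x^J,\cdot)-C(x^J)$. Set $\psi_l=a_{J_l}$, so that $\|\psi_l\|\le1$. For $j<l$, let $\psi_j$ be $a_{J_j}$ minus the average of $a_J$ over all $J\subset J_j$ with $|J|=|J_{j+1}|$. By~\eqref{eq:pert} and~\eqref{eq:wor}, $\|\psi_j\|^2\le8\beta^22^j$ pointwise for $j<l$. Define
\[
W=\sum_{j=0}^l\frac1{|J_{j-1}\setminus J_j|}\sum_{i\in J_{j-1}\setminus J_j}\psi_j(\eta^i).
\]
Ordered by $i$, the summands are martingale differences. The $j$-th block has at least $2^{j-1}$ elements, so the squared bounds on the summands add up to at most $b^2=8/N+16\beta^2\log_2N$.

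For $i\notin J$, the vector $\E_\pi a_J(\eta^i)$ depends only on $|J|$ and $\D$. Hence $\E_\pi W$ telescopes to $\E_\pi a_{J_0}(\eta^N)$. By~\eqref{eq:pert}, $\|x^{J_0}-\hat x_K\|\le\beta$, so $\|\Delta_\D(\hat x_K)-\E_\pi W\|\le2\beta$.

If $Y$ is centered and $\|Y\|\le c$, then $\|x+Y\|^2\le\|x\|^2+c^2+2\langle x,Y\rangle$. Since $t\mapsto\cosh\sqrt t$ is convex and increasing, this gives $\E\cosh\|x+Y\|\le\cosh\|x\|\cosh c$. Iteration and Jensen's inequality yield $\E\cosh(\lambda\|\E_\pi W\|)\le e^{\lambda^2b^2/2}$ for all $\lambda>0$. Thus $\Pr(\|\E_\pi W\|>t)\le2e^{-t^2/(2b^2)}$, which proves~\eqref{eq:exp}.
\end{proof}

\section{Numerical comparison}
We evaluate~\eqref{eq:old} and~\eqref{eq:exp} with the parameters of the portfolio problem in~\cite[Section~IV]{MFB}: $\varsigma=2$, $\gamma/\theta\approx1.8$, $K=50$, and $\delta=10^{-6}$. In that problem, Assumption~\ref{a2} holds on the range of $J_{\gamma B}$, which is all that Proposition~\ref{p:exp} uses.

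For $N=10^6$, bound~\eqref{eq:old} equals about $1.95$, close to the trivial value $\varsigma=2$, while~\eqref{eq:exp} is below $0.036$. For $N=10^8$, the two values are about $0.195$ and $0.0031$. Their ratio tends to about $64$ as $N$ grows. A given small radius is therefore certified with roughly $4000$ times fewer samples.

\section{Conclusion}
We determined the optimal dimension-free a priori certificate for data-driven DY splitting, up to universal constants, jointly in the sample size, iteration count, step-size, and confidence level. The SAA error at the output is sub-Gaussian at scale $\varsigma(\gamma K/(\theta N)+1/\sqrt N)$, which uniform stability alone does not imply. Our lower bound uses a dimension that grows with $N$ and a distant starting point, so smaller certificates may hold when either is restricted. It also remains to obtain the order of Theorem~\ref{t:up} with constants as small as those in~\eqref{eq:exp}.

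\begin{thebibliography}{99}
\bibitem{BC} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed. Springer, 2017.
\bibitem{DY} D.~Davis and W.~Yin, ``A three-operator splitting scheme and its optimization applications,'' \emph{Set-Valued Var. Anal.}, vol.~25, 2017.
\bibitem{SDR} A.~Shapiro, D.~Dentcheva, and A.~Ruszczy\'nski, \emph{Lectures on Stochastic Programming}, 3rd ed. SIAM, 2021.
\bibitem{FF} F.~Fabiani and B.~Franci, ``Finite-sample guarantees for data-driven forward-backward operator methods,'' arXiv:2512.19172, 2025.
\bibitem{MFB} A.~Martin, F.~Fabiani, and G.~Belgioioso, ``Finite-sample guarantees for data-driven operator splitting methods via martingale inequalities,'' arXiv:2609.16353, 2026.
\bibitem{BE} O.~Bousquet and A.~Elisseeff, ``Stability and generalization,'' \emph{J. Mach. Learn. Res.}, vol.~2, 2002.
\bibitem{HRS} M.~Hardt, B.~Recht, and Y.~Singer, ``Train faster, generalize better: Stability of stochastic gradient descent,'' in \emph{Proc. ICML}, 2016.
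\bibitem{FV} V.~Feldman and J.~Vondr\'ak, ``High probability generalization bounds for uniformly stable algorithms with nearly optimal rate,'' in \emph{Proc. COLT}, 2019.
\bibitem{BKZ} O.~Bousquet, Y.~Klochkov, and N.~Zhivotovskiy, ``Sharper bounds for uniformly stable algorithms,'' in \emph{Proc. COLT}, 2020.
\bibitem{FL} J.~Fan and Y.~Lei, ``High-probability generalization bounds for pointwise uniformly stable algorithms,'' \emph{Appl. Comput. Harmon. Anal.}, 2024.
\bibitem{Zhu} B.~Zhu, S.~Li, M.~Yi, and Y.~Liu, ``Stability and sharper risk bounds with convergence rate $\tilde O(1/n^2)$,'' arXiv:2410.09766, 2024.
\bibitem{NN1} T.~Nguyen-Cung and B.~T. Nguyen, ``Logarithmic-free moment and generalization bounds for uniformly stable algorithms,'' arXiv:2608.09870, 2026.
\bibitem{NN2} T.~Nguyen-Cung and B.~T. Nguyen, ``Algorithmic stability I: Concentration in Hilbert space,'' arXiv:2611.39677, 2026.
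\bibitem{Dew} P.~Dewasurendra, ``The sharp tail of uniform stability,'' arXiv:2608.24098, 2026.
\bibitem{JZ} R.~Johnson and T.~Zhang, ``Accelerating stochastic gradient descent using predictive variance reduction,'' in \emph{Proc. NeurIPS}, 2013.
\bibitem{Ram} R.~Ramer, ``On nonlinear transformations of Gaussian measures,'' \emph{J. Funct. Anal.}, vol.~15, 1974.
\bibitem{CCLZ} F.~Chen, S.~Chewi, J.~Lu, and M.~S. Zhang, ``Sharp Gaussian divergence and Bernstein--Markov inequalities,'' arXiv:2609.32851, 2026.
\bibitem{CKR} G.~Calinescu, H.~Karloff, and Y.~Rabani, ``Approximation algorithms for the 0-extension problem,'' \emph{SIAM J. Comput.}, vol.~34, 2005.
\bibitem{Pin} I.~Pinelis, ``Optimum bounds for the distributions of martingales in Banach spaces,'' \emph{Ann. Probab.}, vol.~22, 1994.
\end{thebibliography}

\end{document}
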